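# The Cone Complementarity Problem at Kimura's Order: No Spurious Valleys and, for Generic Margins, No Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**—The cone complementarity method seeks an output-feedback controller by minimizing $\operatorname{Tr}XS$ under linear matrix inequality (LMI) constraints. Its authors observed that it reaches Kimura's order $n-n_u-n_y+1$, but could guarantee only $n-\max(n_u,n_y)$. We study this nonconvex problem for any stabilizable and detectable plant augmented with $m>n-n_u-n_y$ controller states. For almost every choice of the constant margins used to make the LMIs strict, every local minimizer is global and satisfies $XS=I$. When the controllability and observability indices are at most two, this holds for every margin, including zero. For every such plant and every margin, a path of nonincreasing trace joins each strictly feasible point to a global minimizer; this requires no index condition. A randomly perturbed linearization algorithm almost surely returns a controller unless its iterates tend to infinity. The bound on $m$ cannot be lowered in general. Without augmentation, exact minimization may return order $n/2$ although order one suffices.

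**Index Terms**—Cone complementarity, global optimality, linear matrix inequality, reduced-order control, static output feedback.

## I. INTRODUCTION

Let a linear time-invariant plant
$$\dot x=Ax+Bu,\qquad y=Cx \tag{1}$$
have $n$ states, $n_u=\operatorname{Rank}B$ inputs and $n_y=\operatorname{Rank}C$ outputs. Throughout, the plant is stabilizable and detectable. The reduced-order output-feedback problem asks for a matrix $K$ such that
$$\begin{bmatrix}\dot x_c\\ u\end{bmatrix}=K\begin{bmatrix}x_c\\ y\end{bmatrix},\qquad x_c\in\mathbb R^m,$$
stabilizes (1). The static case $m=0$ is now known to be NP-hard [1], [11].

El Ghaoui, Oustry and AitRami [6] proposed to minimize $\operatorname{Tr}XS$ over a set defined by LMIs, using successive linearizations. They proved that this gives order at most $n-\max(n_u,n_y)$. In tens of thousands of random trials it did better, always attaining the orders allowed by Kimura's condition [9]
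$$m>n-n_u-n_y. \tag{2}$$
Kimura's theorem says that a controller exists under (2). It gives no reason why local minimization of a nonconvex function should find one. The authors also conjectured that their method gives the same order whether or not the plant is first augmented with the controller states.

Later analyses of this method and its relatives establish stationarity of limit points [10], [13]. Trace minimization is known to be exact for a special class of rank problems [12]. Algebraic methods can go below Kimura's order for generic plants [16], but they say nothing about the trace objective. Recently, Zheng and Tang [19] excluded spurious (that is, nonglobal) local minima for the LQG cost at full controller order, and showed that they can occur at reduced order. We know of no earlier global optimality result for the problem of [6] under (2).

This paper proves the following for the augmented problem under (2).

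1. For every plant and almost every constant margin in the LMIs, all local minimizers satisfy $XS=I$ (Theorem 2.1).
2. If $[B\ \ AB]$ and $[C^T\ \ A^TC^T]$ have rank $n$, the same holds for all margins (Theorem 2.2). This covers the problem exactly as posed in [6, (4)].
3. For every plant and every margin, a global minimizer can be reached from any strictly feasible point without increasing the trace (Theorem 2.3). In the terminology of [14], there are no spurious valleys.
4. With random positive definite margins and arbitrarily small random perturbations, a linearization algorithm from [6] almost surely either returns a controller or has iterates tending to infinity (Theorem 2.4).

We also show that spurious local minimizers can occur when $m=n-n_u-n_y$. Finally, the conjecture of [6] fails when the two problems are solved to optimality.

These statements are modeled on the theory of the Burer–Monteiro factorization [2], [3], [15], with controller states in the role of extra columns. The use of semialgebraic genericity follows [5], and the deflation in Theorem 2.3 is akin to eigenvector assignment [9]. The main new ingredient is a change of coordinates that preserves the objective and relaxes the active constraints at second order.

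Section II contains the positive results, and Section III extends them to other synthesis problems. Section IV gives the two counterexamples.

*Notation:* Inequalities between symmetric matrices are in the semidefinite order, and $\operatorname{He}M=M+M^T$.

## II. GLOBAL OPTIMALITY

### A. LMI Formulation and System Augmentation

Put $N=n+m$ and
$$\tilde A=\begin{bmatrix}A&0\\0&0_m\end{bmatrix},\quad \tilde B=\begin{bmatrix}0&B\\I_m&0\end{bmatrix},\quad \tilde C=\begin{bmatrix}0&I_m\\C&0\end{bmatrix}.$$
Let the columns of $U_1$ and $U_2$ be bases of $\ker\tilde B^T$ and $\ker\tilde C$. Set $V_1=\tilde A^TU_1$, $V_2=\tilde AU_2$, and
$$L_i(M)=\operatorname{He}(U_i^TMV_i),\qquad i=1,2.$$
By the elimination lemma [7], [8], for a given $X>0$ the LMI
$$\operatorname{He}\big((\tilde A+\tilde BK\tilde C)X\big)<0 \tag{3}$$
has a solution $K$ if and only if $L_1(X)<0$ and $L_2(X^{-1})<0$. A decay rate $\beta$ is handled by taking $A+\beta I$ as the plant matrix.

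For a pair $G=(G_1,G_2)$ of symmetric matrices, called the *margin*, let $\mathcal F(G)$ be the set of symmetric pairs $(X,S)$ with
$$L_1(X)+G_1\le0,\qquad L_2(S)+G_2\le0,\qquad \begin{bmatrix}X&I\\I&S\end{bmatrix}\ge0. \tag{4}$$
The last constraint, which we call the *coupling*, means that $S>0$ and $\Delta:=X-S^{-1}\ge0$. A feasible point is *strictly feasible* if the first two inequalities are strict. For plant data such points exist for every $G$: stabilizability and detectability give $X,S>0$ with $L_1(X)<0$ and $L_2(S)<0$, and both can be scaled up.

The case $G=0$ is that of [6]. Positive definite margins, however small, enforce the strict inequalities needed for (3).

We minimize over $\mathcal F(G)$ either of the two objectives of [6],
$$\phi_1(X,S)=\operatorname{Tr}XS,\qquad \phi_{1/2}(X,S)=2\operatorname{Tr}(X^{1/2}SX^{1/2})^{1/2}.$$
The symbol $\phi$ stands for either one. Under the coupling, $\phi$ takes its least possible value exactly when $XS=I$.

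Theorems 2.1–2.3 hold for **arbitrary** matrices $U_i,V_i\in\mathbb R^{N\times a_i}$ such that
$$r_1+r_2<N,\qquad r_i:=\max_{\lambda\in\mathbb R}\operatorname{Rank}(V_i-\lambda U_i). \tag{5}$$
For plant data, $r_1=n-n_u$ and $r_2=n-n_y$, so (5) is exactly (2). The problem is symmetric under exchanging $(X,U_1,V_1,G_1)$ with $(S,U_2,V_2,G_2)$.

### B. Elementary Moves

Three moves preserve the coupling.

*Congruence:* For invertible $T$, the pair $(TXT^T,T^{-T}ST^{-1})$ has the same value of $\phi$.

*Contraction:* If $XS\ne I$, take $e\ne0$ in the range of $S-X^{-1}$. The pair $(X,S-tee^T)$ satisfies the coupling for small $t\ge0$. The derivative of $\phi$ along it is negative, since $\nabla_S\phi>0$.

*Inflation along $v$:* For $t\ge0$, let
$$X_t=X+tvv^T,\qquad S_t=(S^{-1}+tvv^T)^{-1}=S-\frac{t\,Svv^TS}{1+tv^TSv}.$$
This leaves $\Delta$ unchanged. It does not increase $\phi$, because $X_tS_t$ has the eigenvalues of $I+\Delta^{1/2}S_t\Delta^{1/2}$.

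Call $v\neq0$ a *$(\lambda,\mu)$-vector* if
$$V_1^Tv=\lambda U_1^Tv,\qquad V_2^TSv=\mu U_2^TSv.$$
By (5), such a vector exists for all real $\lambda,\mu$. We associate with it $b=U_1^Tv$ and $c=U_2^TSv$. Then
$$L_1(vv^T)=2\lambda\,bb^T,\qquad L_2(Svv^TS)=2\mu\,cc^T. \tag{6}$$
If $\lambda<0<\mu$, inflation along $v$ therefore preserves feasibility.

Now let $Q_i\ge0$ be $a_i\times a_i$ matrices. They will describe the active constraints. Define
$$H_i=\operatorname{He}(U_iQ_iV_i^T),\qquad \mathcal I_i(\lambda)=\{\xi+\lambda\eta:\ U_iQ_i\xi+V_iQ_i\eta=0\},$$
$$\kappa_i=\operatorname{Rank}[U_iQ_i\ \ V_iQ_i]-\max_\lambda\operatorname{Rank}\big((V_i-\lambda U_i)Q_i\big).$$
Note that $\operatorname{Tr}Q_iL_i(M)=\operatorname{Tr}H_iM$ for symmetric $M$, and that $\ker Q_i\subset\mathcal I_i(\lambda)$.

On $\ker[U_iQ_i\ \ V_iQ_i]$, the map $(\xi,\eta)\mapsto\xi+\lambda\eta$ has kernel isomorphic to $\ker((V_i-\lambda U_i)Q_i)$. Hence $\mathcal I_i(\lambda)$ has codimension $\kappa_i$ in $\mathbb R^{a_i}$ for all but finitely many $\lambda$.

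**Lemma 2.1:** Assume (5), and let $X,S>0$. Suppose that $\kappa_1\le\kappa_2$ and that $H_2$ is not positive semidefinite. Then there are a subspace $\mathcal E\subset\mathbb R^N$, numbers $\lambda_j<0<\mu$, and a nonzero matrix $\Gamma=\sum_{j=1}^k v_je_j^T$ such that:

1. each $v_j$ is a $(\lambda_j,\mu)$-vector, and each $e_j\in\mathcal E$;
2. $H_2$ is negative definite on $\mathcal E$, and $(V_2+\mu U_2)^T\mathcal E\subset\mathcal I_2(\mu)$;
3. $L_1(\Gamma X+X\Gamma^T)=\operatorname{He}\sum_jb_jh_j^T$ for some $h_j\in\mathcal I_1(\lambda_j)$, where $b_j=U_1^Tv_j$.

*Proof:* We first construct $\mathcal E$. If $\kappa_2=0$, choose $\mu>0$ with $\mathcal I_2(\mu)=\mathbb R^{a_2}$, and let $\mathcal E$ be a line on which $H_2$ is negative.

If $\kappa_2\ge1$, take $\mu=1$, and let $\mathcal E$ be a complement of $\ker Q_2U_2^T\cap\ker Q_2V_2^T$ in $\ker Q_2(V_2+\mu U_2)^T$. Its dimension is at least $\kappa_2$. Each nonzero $e\in\mathcal E$ has $Q_2U_2^Te\ne0$, and so
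$$e^TH_2e=-2\mu\,e^TU_2Q_2U_2^Te<0.$$
In both cases 2) holds, and $\dim\mathcal E\ge\max(1,\kappa_1)$.

Choose $a_1+1$ distinct negative numbers $\lambda_j$ for which $\mathcal I_1(\lambda_j)$ has codimension $\kappa_1$, and choose a $(\lambda_j,\mu)$-vector $v_j$ for each. For any vectors $e_j$,
$$L_1(\Gamma X+X\Gamma^T)=\operatorname{He}\sum_jb_j\big((V_1+\lambda_jU_1)^TXe_j\big)^T. \tag{7}$$
Consider the linear maps
$$\pi_j:\mathcal E\to\mathbb R^{a_1}/\mathcal I_1(\lambda_j),\qquad e\mapsto(V_1+\lambda_jU_1)^TXe.$$
If $\pi_je=0$ for some $j$ and some $e\ne0$, take $\Gamma=v_je^T$. Otherwise $\kappa_1\ge1$ and every $\pi_j$ is bijective.

The $a_1+1$ vectors $b_j\in\mathbb R^{a_1}$ are dependent. Keep a minimal dependent subfamily, numbered $1,\dots,k$, and rescale the $v_j$ so that $\sum_jb_j=0$.

These $v_j$ are independent. For $k=1$ this is clear. For $k\ge2$, a relation $\sum\alpha_jv_j=0$ gives $\sum\alpha_jb_j=\sum\alpha_j\lambda_jb_j=0$. By minimality, neither $\alpha_j$ nor $\alpha_j\lambda_j$ depends on $j$, so $\alpha=0$.

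Pick $g\notin\mathcal I_1(\lambda_1)$, and choose $e_j\in\mathcal E$ such that
$$h_j:=(V_1+\lambda_jU_1)^TXe_j-g\in\mathcal I_1(\lambda_j).$$
Then $e_1\ne0$, so $\Gamma\ne0$. The terms in (7) that contain $g$ cancel, which gives 3). ∎

We will apply the congruence $T=I+t\Gamma$ for small $t$, and call the result $(X_t,S_t)$. We have $T^{-1}=I-t\Gamma_t$, where
$$\Gamma_t=\Gamma T^{-1}=T^{-1}\Gamma=\sum_jv_je_j(t)^T,\qquad e_j(t)\in\mathcal E,\quad e_j(t)=e_j+O(t).$$
Put $c_j=U_2^TSv_j$ and $h_j'(t)=(V_2+\mu U_2)^Te_j(t)\in\mathcal I_2(\mu)$. Expansion gives the exact identities
$$L_1(X_t-X)=t\operatorname{He}\sum_jb_jh_j^T+t^2\sum_{j,l}(\lambda_j+\lambda_l)(e_j^TXe_l)\,b_jb_l^T, \tag{8}$$
$$L_2(S_t-S)=-t\operatorname{He}\sum_jc_jh_j'(t)^T+t^2L_2(\Gamma_t^TS\Gamma_t). \tag{9}$$
The matrix $\Gamma^TS\Gamma$ is nonzero and positive semidefinite, with range in $\mathcal E$. Thus
$$\operatorname{Tr}(H_2\Gamma^TS\Gamma)<0. \tag{10}$$

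### C. Local Minimizers

The next theorem is our main result.

**Theorem 2.1:** Assume (5). For every margin $G$ outside a proper algebraic subset, every local minimizer of $\phi$ on $\mathcal F(G)$ satisfies $XS=I$, and is therefore global.

*Proof:* We use the following standard facts [4]. Sets defined by first-order formulas over the real field are semialgebraic. A semialgebraic set with empty interior lies in a proper algebraic subset. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^2$ on a dense open subset.

The margins that admit a local minimizer with $XS\ne I$ form a semialgebraic set. Suppose that it has an interior point.

*Step 1: a local value function.* Select semialgebraically such a minimizer $z(G)$, together with a radius within which it is optimal. Both are $C^2$ on some open ball $\Omega$ of margins. Put $f(G)=\phi(z(G))$. After shrinking $\Omega$, there is $\varepsilon>0$ such that, for all $G,G'\in\Omega$,
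$$z\in\mathcal F(G'),\quad\|z-z(G)\|<\varepsilon\quad\Longrightarrow\quad\phi(z)\ge f(G'). \tag{11}$$
If $G'\le G$, then $z(G)\in\mathcal F(G')$, so $f(G')\le f(G)$. Hence $\nabla f=(Q_1,Q_2)$ with $Q_i\ge0$.

Shrink $\Omega$ again so that both matrices $[U_iQ_i\ \ V_iQ_i]$ have constant rank. Fix $G\in\Omega$ and write $z(G)=(X,S)$. By symmetry, assume $\kappa_1\le\kappa_2$ at $G$.

Every nearby pair $(X',S')$ that satisfies the coupling is feasible for a shifted margin. Thus (11) gives
$$\phi(X',S')\ge f\big(G_1-L_1(X'-X),\ G_2-L_2(S'-S)\big), \tag{12}$$
with equality at $(X,S)$.

*Step 2: first order.* Differentiating (12) along a move gives
$$\dot\phi+\operatorname{Tr}H_1\dot X+\operatorname{Tr}H_2\dot S\ge0.$$
For contraction, this yields $e^TH_2e<0$, so Lemma 2.1 applies. For inflation along one of the resulting vectors $v_j$, it yields, by (6),
$$\lambda_jb_j^TQ_1b_j-\mu\,c_j^TQ_2c_j\ge0.$$
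Since $\lambda_j<0<\mu$, we conclude that
$$Q_1b_j=0,\qquad Q_2c_j=0. \tag{13}$$

*Step 3: null directions of the Hessian.* If a $C^1$ matrix function $M$ has constant rank, then $y^TM=0$ and $Mx=0$ at a point imply $y^T\dot Mx=0$ there. By (13), $v_j$ is a left null vector of $[U_1Q_1\ \ V_1Q_1]$, and $Sv_j$ is one of $[U_2Q_2\ \ V_2Q_2]$. Therefore the derivatives $\dot Q_i$ in any direction of the margin satisfy
$$b_j^T\dot Q_1h=0\quad(h\in\mathcal I_1(\lambda_j)),\qquad c_j^T\dot Q_2h'=0\quad(h'\in\mathcal I_2(\mu)). \tag{14}$$

*Step 4: second order.* Insert the congruence $(X_t,S_t)$ in (12), and let $G(t)$ be the argument of $f$. By (8) and (9), $G(t)=G+tE+O(t^2)$, where
$$E_1=-\operatorname{He}\sum_jb_jh_j^T,\qquad E_2=\operatorname{He}\sum_jc_jh_j'(0)^T.$$
With $\dot Q_i$ taken in the direction $E$, (14) gives
$$\nabla^2f(E,E)=\operatorname{Tr}\dot Q_1E_1+\operatorname{Tr}\dot Q_2E_2=0.$$
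By (8), (9) and (13),
$$\langle\nabla f(G),G(t)-G\rangle=-t^2\operatorname{Tr}(H_2\Gamma_t^TS\Gamma_t).$$
Taylor's formula and (10) now show that, for small $t\ne0$,
$$f(G(t))=f(G)-t^2\operatorname{Tr}(H_2\Gamma^TS\Gamma)+o(t^2)>f(G)=\phi(X_t,S_t).$$
This contradicts (12). ∎

Under a rank condition, no margin is exceptional.

**Theorem 2.2:** Assume (5), and suppose that $[U_1\ \ V_1]$ and $[U_2\ \ V_2]$ have full column rank. Then, for every $G$, every local minimizer of $\phi$ on $\mathcal F(G)$ satisfies $XS=I$. For plant data, the rank condition holds if
$$\operatorname{Rank}[B\ \ AB]=\operatorname{Rank}[C^T\ \ A^TC^T]=n. \tag{15}$$

*Proof:* Suppose that a point with $XS\ne I$ minimizes $\phi$ on $\mathcal F(G)\cap\mathcal O$, with $\mathcal O$ open. All minimizers on this set have the same value, so none has $XS=I$. Among them, choose one that maximizes $\operatorname{Rank}\Sigma_1+\operatorname{Rank}\Sigma_2$, where
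$$\Sigma_1=-L_1(X)-G_1,\qquad\Sigma_2=-L_2(S)-G_2.$$
Let $Q_i$ be the orthogonal projector onto $\ker\Sigma_i$. The rank condition gives $\kappa_i=\operatorname{Rank}Q_i$ and $\mathcal I_i(\lambda)=\operatorname{range}\Sigma_i$. By symmetry, assume $\kappa_1\le\kappa_2$.

We have $Q_2\ne0$, since otherwise contraction would be feasible and would decrease $\phi$. Take $y\ne0$ in the range of $Q_2$, and solve $U_2^Te=y$, $V_2^Te=-y$. Then $e^TH_2e<0$, so Lemma 2.1 applies.

Inflation along $v_j$ does not increase $\phi$. It adds positive multiples of $b_jb_j^T$ and $c_jc_j^T$ to $\Sigma_1$ and $\Sigma_2$. Maximality of the ranks therefore gives $b_j\in\operatorname{range}\Sigma_1$ and $c_j\in\operatorname{range}\Sigma_2$.

Now apply the congruence. By (8), $\Sigma_1$ changes by a symmetric $O(t)$ matrix whose range lies in that of $\Sigma_1$. For small $t$ it remains positive semidefinite, with the same rank.

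For $\Sigma_2$, write $\Gamma_t^TS\Gamma_t=\sum_lf_lf_l^T$, where the $f_l\in\mathcal E$ are nonzero and bounded as $t\to0$. Then
$$2\mu L_2(f_lf_l^T)=p_lp_l^T-q_lq_l^T,\qquad p_l=(V_2+\mu U_2)^Tf_l,\quad q_l=(V_2-\mu U_2)^Tf_l.$$
Here $p_l\in\operatorname{range}\Sigma_2$, whereas $\|Q_2q_l\|^2=-2\mu f_l^TH_2f_l>0$. By (9), the new slack is
$$\Sigma_2+R_t+\frac{t^2}{2\mu}\sum_lq_lq_l^T,$$
where $R_t=O(t)$ is symmetric with range in that of $\Sigma_2$. For small $t\ne0$, this matrix is positive semidefinite and has larger rank than $\Sigma_2$. Since $\phi$ is unchanged, this contradicts maximality.

Finally, assume (15), which is inherited by the augmented plant. If $U_1\xi+V_1\eta=0$, then $U_1\eta$ is orthogonal to the columns of $\tilde B$ and $\tilde A\tilde B$. Thus $\eta=0$ and $\xi=0$. The argument for $[U_2\ \ V_2]$ is dual. ∎

Condition (15) is generic when $n_u,n_y\ge n/2$. This includes the dimensions of Tables I and V in [6], and those of Table IV with $m=1$.

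### D. Descent Paths

The set $\mathcal F(G)$ need not be bounded, so a statement about local minimizers does not rule out valleys that extend to infinity. The following theorem does, without any genericity assumption.

**Theorem 2.3:** Assume (5), and let $G$ be arbitrary. From every strictly feasible point there is a continuous path of strictly feasible points along which $\operatorname{Tr}XS$ is nonincreasing and which ends with $XS=I$.

*Proof:* We use induction on $N$. A congruence, accompanied by
$$(U_1,V_1)\mapsto(T^{-T}U_1,T^{-T}V_1),\qquad(U_2,V_2)\mapsto(TU_2,TV_2),$$
is a change of coordinates. Given $v\ne0$, we may therefore assume, after rescaling $v$, that $S=I$ and that $v$ is the last coordinate vector. A bar on a square matrix denotes its leading block of order $N-1$.

When $S=\operatorname{diag}(\bar S,s)$, *trimming* means following
$$X=S^{-1}+D_\tau\Delta D_\tau,\qquad D_\tau=\operatorname{diag}(I,\tau),$$
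from $\tau=1$ to $\tau=0$. This changes only the last row and column of $X$. It increases neither $\operatorname{Tr}XS$ nor $\operatorname{Rank}\Delta$.

*Case 1: for some $\mu>0$, there is a $(-1,\mu)$-vector $v$ with $b\ne0$.* Use the coordinates above, and let the columns of $P$ be a basis of $b^\perp$. Define a problem of dimension $N-1$ by deleting the last rows of $U_1P$, $V_1P$, $U_2$ and $V_2$, and taking the margin $(P^TG_1P,G_2)$. The deleted rows of $U_1P$ and $V_1P$ are zero.

The last row of $V_1-\lambda U_1$ is $-(1+\lambda)b^T$. For $\lambda\ne-1$, restriction to $b^\perp$ thus lowers its rank by one, and the reduced problem satisfies (5).

The pair $(\bar X,I)$ is strictly feasible for the reduced problem, because
$$L_2(\operatorname{diag}(I,0))=L_2(I)-2\mu\,cc^T.$$
By induction, there is a path $(\bar X_\tau,\bar S_\tau)$ of the required kind starting from it.

In the original problem, first inflate along $v$ up to a large value $t$. Then trim, and finally follow
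$$X=\operatorname{diag}(\bar X_\tau,1+t),\qquad S=\operatorname{diag}\big(\bar S_\tau,(1+t)^{-1}\big).$$
The trace is nonincreasing, and the path ends with $XS=I$. The inflation stage is strictly feasible by (6).

On the other two stages, $L_1(X)+G_1=M-2t\,bb^T$. Here $M$ ranges over a compact set, independent of $t$, on which $P^TMP<0$. A Schur complement shows that $M-2t\,bb^T<0$ throughout for large $t$. The second LMI differs by $O(1/t)$ from that of the reduced problem, so it is also strict for large $t$.

*Case 2: there is no such vector.* This includes the base case $N=1$. The matrix
$$[U_1\ \ V_1\ \ S(V_2-\mu U_2)]$$
now has rank less than $N$ for all $\mu>0$. Its minors are polynomials in $\mu$, so the same holds for $\mu=-1$. Hence there is $v\ne0$ with
$$U_1^Tv=V_1^Tv=0,\qquad V_2^TSv=-U_2^TSv.$$
In the associated coordinates, $L_1$ ignores the last row and column of $X$. We may therefore trim, reaching $X=\operatorname{diag}(\bar X,1)$, $S=I$. If now $\Delta=0$, we are done. If $U_2^Tv\ne0$, then Case 1 applies with the roles of $X$ and $S$ exchanged.

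Otherwise $L_2$ also ignores the last row and column. Choose $y$ such that $\bar\Delta-yy^T$ is positive semidefinite of smaller rank. For $0\le\tau\le1$, follow
$$X=\begin{bmatrix}\bar X&\tau y\\\tau y^T&1\end{bmatrix},\qquad S=\begin{bmatrix}I&-\tau y\\-\tau y^T&1+\tau^2y^Ty\end{bmatrix}.$$
Both LMIs are unchanged. Moreover, $\Delta=\operatorname{diag}(\bar\Delta-\tau^2yy^T,0)$, and the trace decreases by $\tau^2y^Ty$. At the endpoint $\operatorname{Rank}\Delta$ has dropped, and we repeat the case distinction. This can happen at most $N$ times. ∎

Suppose that strictly feasible points exist, as they do for plant data. By convexity they are dense in $\mathcal F(G)$. Consequently, every connected component of every set $\{(X,S)\in\mathcal F(G):\operatorname{Tr}XS<\gamma\}$ contains a pair with $XS=I$.

### E. A Perturbed Linearization Algorithm

For $W>0$, one has
$$\phi_{1/2}(X,S)\le\operatorname{Tr}(W^{-1}X+WS), \tag{16}$$
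with equality at the positive definite solution $W(X,S)$ of $WSW=X$. Alternating minimization of the right-hand side is the algorithm of [6, Remark 2.1]. We add one perturbed LMI problem per iteration.

**Algorithm 1:**

1. Fix any $\delta>0$. Draw a margin with $G_1,G_2>0$ from a distribution that has a density. Find $(X_0,S_0)\in\mathcal F(G)$, and set $k=0$.
2. Put $W_k=W(X_k,S_k)$. Draw a symmetric $\Xi_k$ uniformly from $\{\|\Xi\|\le\delta\}$, independently of the past, and put $W_k'=W_k^{1/2}e^{\Xi_k}W_k^{1/2}$.
3. Minimize $\operatorname{Tr}(W^{-1}X+WS)$ over $\mathcal F(G)$, once for $W=W_k$ and once for $W=W_k'$. Of the two solutions, let $(X_{k+1},S_{k+1})$ be one with the smaller $\phi_{1/2}$.
4. If $L_1(S_{k+1}^{-1})<0$, solve (3) for $K$ with $X=S_{k+1}^{-1}$, and stop. Otherwise increase $k$ and return to Step 2.

**Theorem 2.4:** Under (2), with probability one, either Algorithm 1 stops with a stabilizing controller of order $m$, or $\|X_k\|+\|S_k\|\to\infty$.

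*Proof:* Write $\phi=\phi_{1/2}$ and $z_k=(X_k,S_k)$. The subproblems have solutions because their objectives are coercive on $\mathcal F(G)$. By (16), $\phi(z_k)$ is nonincreasing.

Let $z^*$ be feasible but not a local minimizer. Choose a feasible $z'=(X',S')$ and a number $\gamma$ with $\phi(z')<\gamma<\phi(z^*)$. Take $z'$ so close to $z^*$ that
$$W(z')=W(z^*)^{1/2}e^{\Xi}W(z^*)^{1/2},\qquad\|\Xi\|<\delta.$$
By continuity, there are $p>0$ and a neighborhood $\mathcal O$ of $z^*$, on which $\phi>\gamma$, with the following property. Whenever $z_k\in\mathcal O$, with conditional probability at least $p$,
$$\phi(z_{k+1})\le\operatorname{Tr}\big((W_k')^{-1}X'+W_k'S'\big)<\gamma.$$
After this event the iterates never return to $\mathcal O$. Thus $\mathcal O$ is almost surely visited only finitely often.

Countably many such neighborhoods cover all feasible points that are not local minimizers. Almost surely, then, every cluster point is a local minimizer, and by Theorem 2.1 it satisfies $XS=I$. At such a point $L_1(S^{-1})\le-G_1<0$, so the stopping test succeeds nearby. Hence an infinite run almost surely has no cluster point. When the test succeeds, $L_2(S_{k+1})<0$ as well, and (3) is solvable. ∎

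*Remark 2.1:* Every iterate is strictly feasible for $G=0$. A run whose iterates become too large can therefore be completed by the finite construction in the proof of Theorem 2.3.

## III. RELATED PROBLEMS

Applications often involve several LMIs and further variables, such as scalings. Consider the coupling together with
$$F_j(y)+G_j+\operatorname{He}\big(U_{1j}^TXV_{1j}+U_{2j}^TSV_{2j}\big)\le0,\qquad j=1,\dots,J. \tag{17}$$
Here $y$ ranges over a semialgebraic set, and the $F_j$ are semialgebraic with symmetric values.

**Theorem 3.1:** Suppose that $U_i=[U_{i1}\ \cdots\ U_{iJ}]$ and $V_i=[V_{i1}\ \cdots\ V_{iJ}]$ satisfy (5). For $(G_1,\dots,G_J)$ outside a proper algebraic subset, every local minimizer $(X,S,y)$ of $\phi$ under these constraints satisfies $XS=I$.

*Proof:* In the proof of Theorem 2.1, include $y$ in the selection and hold it fixed during all moves. The gradient of $f$ has $J$ positive semidefinite blocks. Let $Q_1=Q_2$ be the block-diagonal matrix that they form. The margins in (12) are now shifted by the diagonal blocks of $L_1(X'-X)+L_2(S'-S)$. Since $Q_i$ and $\dot Q_i$ are block diagonal, every trace computed in Steps 2–4 is unchanged. ∎

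Two standard problems already have the form (4).

*Discrete time:* For any $U$,
$$U^T(\tilde AX\tilde A^T-X)U=\operatorname{He}(U_1^TXV_1),\qquad U_1=\tfrac12(\tilde A^T+I)U,\quad V_1=(\tilde A^T-I)U.$$
The dual constraint is treated in the same way. Theorems 2.1 and 2.3 therefore apply under (2).

*$H_\infty$ synthesis:* Let the performance output be $C_1x+D_{11}w+D_{12}u$, where $w$ is the disturbance. Let the columns of $M$ be a basis of $\ker[B^T\ \ D_{12}^T]$. The first synthesis LMI of [7] has the form (4), with
$$U_1=[I\ \ 0]M,\qquad V_1=[A^T\ \ C_1^T]M,$$
padded with zeros. Its constant term plays the role of $G_1$. Thus
$$r_1=\max_\lambda\operatorname{Rank}\begin{bmatrix}A-\lambda I&B\\C_1&D_{12}\end{bmatrix}-n_u=n+\nu_1-n_u,$$
where $\nu_1$ is the normal rank of the transfer matrix from $u$ to the performance output. Dually, $r_2=n+\nu_2-n_y$, where $\nu_2$ is that of the transfer matrix from $w$ to $y$. Theorems 2.1 and 2.3 apply when
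$$m>n-(n_u-\nu_1)-(n_y-\nu_2).$$
This condition is of interest for singular problems, for which order reduction is studied in [17], [18].

## IV. EXAMPLES

### A. Direct Versus Augmented Minimization

The direct approach of [6] solves the problem with $m=0$ and takes $\operatorname{Rank}\Delta$ as the controller order. Consider
$$A=\begin{bmatrix}-I_d&0\\0&I_d\end{bmatrix},\qquad B=\begin{bmatrix}2I_d\\-I_d\end{bmatrix},\qquad C=[2I_d\ \ I_d].$$
Here $n=2d$ and $n_u=n_y=d$, so Kimura's order is one.

**Theorem 4.1:** For this plant, let $G=0$. If $m=0$, the minimum of $\operatorname{Tr}XS$ is $17d$, and every global minimizer has $\operatorname{Rank}\Delta=d$. If $m=1$, the minimum is attained, and every local minimizer satisfies $XS=I$.

*Proof:* The plant satisfies (15), so the claims for $m=1$ follow from Theorems 2.2 and 2.3.

For $m=0$, the two LMIs read $X_{11}\ge4X_{22}$ and $S_{11}\ge4S_{22}$. Since $X^{-1}\le S$,
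$$\frac{\det X_{11}}{\det X}=\det\big((X^{-1})_{22}\big)\le\det S_{22}.$$
Combining this with the dual inequality gives $\det XS\ge16^d$.

If $\operatorname{Rank}\Delta>d$, the ranges of $\Delta$ and $B$ share a nonzero vector $v$. Subtracting a suitable multiple of $vv^T$ from $X$ preserves feasibility and lowers both the rank and the trace.

If $\operatorname{Rank}\Delta\le d$, at least $d$ eigenvalues of $XS$ equal one. The arithmetic–geometric mean inequality then gives $\operatorname{Tr}XS\ge17d$, with equality only if the other $d$ eigenvalues equal $16$. The pair $X=S=\operatorname{diag}(4I,I)$ attains this value. ∎

Thus the bound $n-\max(n_u,n_y)$ of [6] cannot be improved in general for exact direct minimization. The conjecture in [6] concerns an iteration whose initial point is unspecified. For $d\ge2$, Theorem 4.1 refutes it in the form where both problems are solved to optimality.

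### B. Sharpness of Kimura's Condition

The strict inequality in (2) cannot be replaced by a weak one. The proof is in Appendix A.

**Theorem 4.2:** For every even $d\ge2$, there is a statically stabilizable plant with $n=2d$ and $n_u=n_y=d$ that satisfies (15) and has the following property. With $m=0$, the function $\operatorname{Tr}XS$ has a nonglobal local minimizer on $\mathcal F(G)$ with $\operatorname{Rank}\Delta\ge d$. This holds for $G=0$ and for all sufficiently small $G_1,G_2>0$.

## V. CONCLUDING REMARKS

Kimura's condition guarantees that the state-feedback and observer constraints share a $(\lambda,\mu)$-vector for every $\lambda$ and $\mu$. This single fact removes all spurious valleys from the augmented cone complementarity problem and, for generic margins, all spurious local minima. With one controller state fewer, both can occur.

Three questions remain open. We do not know whether the margin $G=0$ can be exceptional for a plant that satisfies (2) but not (15). We have not proved that the unperturbed iteration avoids saddle points. Finally, we have not excluded divergence in Algorithm 1 or bounded its number of iterations.

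## APPENDIX A: PROOF OF THEOREM 4.2

Let $R=\operatorname{diag}(\rho_1,\dots,\rho_d)$ have distinct entries, half of them close to $4$ and half close to $9$. Put $\sigma_i=\sqrt{\rho_i}$ and
$$A=\begin{bmatrix}-R&0\\0&R\end{bmatrix},\quad B=\begin{bmatrix}R^{1/2}\\-I\end{bmatrix},\quad C=[R^{1/2}\ \ I],\quad U_1=\begin{bmatrix}I\\R^{1/2}\end{bmatrix},\quad U_2=\begin{bmatrix}-I\\R^{1/2}\end{bmatrix}.$$
Condition (15) holds.

*Stabilizability.* For $R=\operatorname{diag}(4,9)$, the transfer matrix is
$$\operatorname{diag}\left(\frac{3s-20}{s^2-16},\ \frac{8s-90}{s^2-81}\right).$$
The feedback
$$u=-\begin{bmatrix}267&1\\-26578&-100\end{bmatrix}y$$
gives the characteristic polynomial $s^4+s^3+635s^2+379s+70236$. It is Hurwitz, since its coefficients are positive and $(635-379)\cdot379>70236$. By continuity, $d/2$ copies of this gain stabilize our plant. Hence $\mathcal F(G)$ contains a pair with $XS=I$ for all small $G$.

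*Normalization.* For positive diagonal $D$, congruence by $\operatorname{diag}(D,D)$ replaces $L_1(X)$ by $DL_1(X)D$ and $L_2(S)$ by $D^{-1}L_2(S)D^{-1}$. It therefore preserves $\mathcal F(0)$.

Call a pair *normalized* if $X_{22}$ and $S_{22}$ have the same diagonal. Every positive definite pair arises from a unique normalized pair and a unique $D$, both depending continuously on it. We show that $z_0=(X_0,X_0)$, with $X_0=\operatorname{diag}(R,I)$, is a strict local minimizer among the normalized pairs of $\mathcal F(0)$.

*Expansion.* We have $L_i(X_0)=0$ and $\frac12\operatorname{He}(U_iV_i^T)=\operatorname{diag}(-R,R^2)$. Write $X=X_0+x$, $S=X_0+s$, and $\epsilon=\|(x,s)\|$. Then
$$\operatorname{Tr}XS-\operatorname{Tr}X_0^2=-\tfrac12\operatorname{Tr}L_1(x)-\tfrac12\operatorname{Tr}L_2(s)+\operatorname{Tr}\big[(I+R^2)(x_{22}+s_{22})\big]+\operatorname{Tr}xs.$$
The Schur complement of $\Delta_{11}$ in $\Delta$ is positive semidefinite and equals
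$$E=x_{22}+s_{22}-\Theta+O(\epsilon^3),$$
where
$$\Theta=s_{22}^2+s_{12}^TR^{-1}s_{12}+(x_{12}+R^{-1}s_{12})^T(R-R^{-1})^{-1}(x_{12}+R^{-1}s_{12}).$$
With $\Phi(x,s)=\operatorname{Tr}xs+\operatorname{Tr}[(I+R^2)\Theta]$, we obtain
$$\operatorname{Tr}XS-\operatorname{Tr}X_0^2=-\tfrac12\operatorname{Tr}L_1(x)-\tfrac12\operatorname{Tr}L_2(s)+\operatorname{Tr}\big[(I+R^2)E\big]+\Phi(x,s)+O(\epsilon^3). \tag{18}$$
The first three terms on the right are nonnegative at feasible points.

Suppose that normalized feasible points other than $z_0$, with no larger trace, converge to $z_0$. Along this sequence, each of those three terms is $O(\epsilon^2)$. A limit point of $(x,s)/\epsilon$, again written $(x,s)$, is therefore nonzero and satisfies
$$L_1(x)=L_2(s)=0,\qquad s_{22}=-x_{22},\qquad(x_{22})_{ii}=0,\qquad\Phi(x,s)\le0. \tag{19}$$

*Positivity.* Write
$$(x_{22})_{ij}=\xi_{ij},\qquad(x_{12})_{ij}=p_{ij}+q_{ij},\qquad(s_{12})_{ij}=p_{ij}-q_{ij},$$
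and put $\theta_{ij}=(\rho_j-\rho_i)/(\rho_i+\rho_j)$. The equations in (19) give
$$(x_{11})_{ij}=\omega_{ij}+\zeta_{ij},\qquad(s_{11})_{ij}=\omega_{ij}-\zeta_{ij},$$
where
$$\omega_{ij}=\theta_{ij}(\sigma_jq_{ij}-\sigma_iq_{ji}),\qquad\zeta_{ij}=\sigma_i\sigma_j\xi_{ij}+\theta_{ij}(\sigma_jp_{ij}-\sigma_ip_{ji}).$$
With $\alpha_{ij}=(\rho_j^2+\rho_i)/(\rho_i-1)$, substitution yields
$$\Phi=\sum_{i,j}\left[\omega_{ij}^2-\zeta_{ij}^2+\rho_i^2\xi_{ij}^2+2\alpha_{ij}p_{ij}^2+2\,\frac{\rho_j^2-\rho_i}{\rho_i+1}\,q_{ij}^2\right].$$
The coefficients of the $q_{ij}^2$ are positive, and $\zeta_{ii}=0$. It suffices to show that, for $i\ne j$, the form
$$\tfrac12(\rho_i^2+\rho_j^2)\xi_{ij}^2+\alpha_{ij}p_{ij}^2+\alpha_{ji}p_{ji}^2-\zeta_{ij}^2$$
is positive definite. By the Cauchy–Schwarz inequality, this holds if
$$\frac{2\rho_i\rho_j}{\rho_i^2+\rho_j^2}+\theta_{ij}^2\left(\frac{\rho_j}{\alpha_{ij}}+\frac{\rho_i}{\alpha_{ji}}\right)<1.$$
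Since $\rho_i\ne\rho_j$, this is equivalent to
$$\frac{\rho_j}{\alpha_{ij}}+\frac{\rho_i}{\alpha_{ji}}<\frac{(\rho_i+\rho_j)^2}{\rho_i^2+\rho_j^2}.$$
At $(\rho_i,\rho_j)=(4,4)$, $(9,9)$ and $(4,9)$, the last inequality reads
$$\tfrac65<2,\qquad\tfrac85<2,\qquad\tfrac{27}{85}+\tfrac{32}{25}<\tfrac{169}{97}.$$
These are true, and they persist for nearby values. Thus $\Phi>0$, contradicting (19). This proves the theorem for $G=0$, since $\operatorname{Rank}\Delta=d$ at $z_0$.

*Positive margins.* Let $\mathcal N$ be a small closed ball of normalized pairs around $z_0$, on which $\operatorname{Rank}\Delta\ge d$. By strict minimality, there is $\gamma>\operatorname{Tr}X_0^2$ such that $\operatorname{Tr}XS\ge\gamma$ on $\partial\mathcal N\cap\mathcal F(0)$.

Strictly feasible points are dense in $\mathcal F(0)$. Hence $\mathcal N$ contains one with trace below $\gamma$, and this point lies in $\mathcal F(G)$ for all small $G$.

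Let $G_1,G_2>0$ be small, so that $\mathcal F(G)\subset\mathcal F(0)$. The points of $\mathcal F(G)$ whose normalization $(X,S)$ lies in $\mathcal N$ form a compact set. Indeed,
$$G_1\le-DL_1(X)D,\qquad G_2\le-D^{-1}L_2(S)D^{-1}$$
bound $D$ away from zero and from infinity. The minimum of the trace on this set is below $\gamma$, so it is attained at a point whose normalization is interior to $\mathcal N$. That point is a local minimizer on $\mathcal F(G)$ with $\operatorname{Rank}\Delta\ge d$. It is not global, because $\mathcal F(G)$ contains a pair with $XS=I$. ∎
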